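# A Dimension Limit for Local Linear Backfitting in Additive Forward Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive forward regression refits its active variables by backfitting. Liu and Chen analyze it with splines for $(n/\log n)^{1/2}$ steps, run it with local linear smoothers, and argue that the theory carries over. This paper shows that it does not. For bandwidths $h\to0$ with $nh^5$ bounded below, we construct a fixed analytic design, with pairwise maximal correlations $1/72$, on which local linear backfitting with $k\asymp h^{-2}$ covariates diverges with any prescribed probability below one. This holds for standard kernels, including the Gaussian, when the cycling order is fixed and the start does not depend on the responses. Conversely, on smooth finite-rank factor designs, backfitting converges with high probability whenever $k\le c\min\{h^{-2},(nh/\log n)^{1/2}\}$. On this class the limit is therefore of exact order $h^{-2}$ when $nh^5\ge\log n$. At the usual bandwidth $h\asymp n^{-1/5}$ it is $n^{2/5}$, up to a factor $\sqrt{\log n}$.

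## 1 Introduction

Backfitting is the standard way to fit an additive model. It is commonly used with two kinds of smoothers: *splines* and *local polynomials*. Spline smoothing matrices are symmetric with eigenvalues in $[0,1]$, and Buja, Hastie and Tibshirani [2] show that backfitting then converges on every design, in every dimension.

Less is known for local polynomials, whose smoothing matrices are not symmetric. Opsomer and Ruppert [8] prove convergence for two covariates under a bound on their dependence, and Opsomer [7] studies the estimator with more covariates. Xia [13] treats two covariates with Nadaraya–Watson smoothers and conjectures convergence under weak conditions for general additive models and local polynomials. Lee, Mammen and Park [4] analyze ordinary backfitting in fixed dimension. Mammen, Linton and Nielsen [6] avoid the difficulty by changing the algorithm. In simulations for additive hazards, Bischofberger et al. [1] see the ordinary local linear version break down in their harder settings. We know of no earlier result that determines how many dependent covariates it can handle.

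This number matters for the additive forward regression (AFR) of Liu and Chen [5], because the active set grows with $n$. Their theorem takes $(n/\log n)^{1/2}$ steps with splines. Their experiments use local linear smoothers with $h=1.06n^{-1/5}$, and they infer from the asymptotic equivalence of splines and kernels [10] that the theorem should cover this case too.

Our contributions are: (i) a fixed, well-conditioned design on which local linear backfitting in a fixed order diverges with order $h^{-2}$ covariates, provided $nh^5$ is bounded below; (ii) a convergence theorem for smooth finite-rank factor designs, which matches this order when $nh^5\ge\log n$; (iii) an example, at the bandwidth of [5], where AFR with this inner loop is inconsistent under every stopping rule although spline AFR is consistent.

We borrow two ideas from numerical analysis. Equicorrelated matrices are a known slow case for cyclic coordinate descent [3, 11]. Our convergence proof perturbs the energy identity of the Ostrowski–Reich theorem [9].

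Section 2 introduces the model, Section 3 the algorithm, and Section 4 the unstable design. Section 5 states and proves the results, and Section 6 concludes.

## 2 Additive Regression on Factor Designs

We observe $n$ independent pairs from
$$Y^i=m(X^i)+\epsilon^i,\qquad m(x)=\alpha+\sum_{j\in S}m_j(x_j),$$
where $X^i\in[-1,1]^p$ and $\epsilon^i\sim N(0,\sigma^2)$ is independent of $X^i$, with $\sigma>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population inner product and norm, and $\langle\cdot,\cdot\rangle_n$ for the sample average. Inner products are conjugate-linear in the first argument.

The simulations in [5] make the covariates independent given a latent variable. We use a smooth class with the same structure. A design belongs to $\mathcal F(q,\Lambda)$ if, given some latent $Z$, the $X_j$ are independent with densities
$$p_j(x)\{1+\Phi_j(x)^T\xi_j(Z)\},\qquad \mathbf E\xi_j=0,\quad |\Phi_j^T\xi_j|\le\tfrac12 .$$
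Here $p_j\ge1/\Lambda$ and $\|p_j\|_{C^1}\le\Lambda$. The $q$ coordinates of $\Phi_j$ are centered, orthonormal in $L^2(p_j)$, and have $C^2$ norm at most $\Lambda$. The density of $X_j$ given all other covariates then lies between $p_j/2$ and $3p_j/2$.

Fix $k$ covariates. For a tuple $f=(f_1,\dots,f_k)$ of complex $H^1$ functions, put
$$\Sigma f=\sum_jf_j(X_j),\quad \|f\|^2=\sum_j\|f_j\|^2,\quad \|f\|_h^2=\|f\|^2+h^2\|f'\|^2,\quad \|f\|_*^2=\|f\|_h^2+\mathbf E|\Sigma f|^2 .$$
Operators act on centered tuples. Let $V_j$ be the span of $\Phi_j$ and $\mathbb V=\prod_jV_j$. Let $\Pi$ and $\Pi^+$ be the coordinatewise orthogonal projections onto $V_j$ and onto $V_j+\{\text{constants}\}$. Define
$$P_{jl}f_l=\mathbf E[f_l(X_l)\mid X_j],\qquad (Lf)_j=\sum_{l<j}P_{jl}f_l,\qquad \Gamma=I+L+L^*,$$
so that $\langle f,\Gamma f\rangle=\mathbf E|\Sigma f|^2$. Conditioning on $Z$ gives
$$L=\Pi L\Pi,\qquad \|L\|\le k,\qquad \tfrac12\le\Gamma\le k,\qquad \mathbf E|\Sigma g|^2\le\|g\|^2+k\|\Pi^+g\|^2 .\tag{1}$$
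The last bound also holds for uncentered $g$. In particular, the smallest eigenvalue of the design stays away from zero in every dimension.

## 3 Forward Regression with Local Linear Smoothers

The kernel $K$ is a symmetric Lipschitz probability density with $\int e^{|\zeta|}\,|dK'(\zeta)|<\infty$. The Gaussian, Epanechnikov and tricube kernels qualify. Put
$$\mu_a=\int\zeta^aK,\qquad \zeta_i=\frac{X_j^i-x}{h},\qquad \hat s_a(x)=\frac1{nh}\sum_i\zeta_i^aK(\zeta_i).$$
The local linear fit to a vector $y$ is $\sum_iW_i(x)y_i$, where
$$W_i(x)=\frac{(\gamma_0+\gamma_1\zeta_i)K(\zeta_i)}{nh},\qquad (\gamma_0,\gamma_1)=\frac{(\hat s_2,-\hat s_1)}{\hat s_0\hat s_2-\hat s_1^2}.$$
Each step of AFR adds one variable to the active set $\mathcal A$ and then runs the loop in Figure 1.

> **Input:** the data, $\mathcal A$, $h$, and initial functions that do not depend on $Y$, such as zero
>
> **repeat** until convergence
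>
> &emsp;**for** $j\in\mathcal A$, in increasing order
>
> &emsp;&emsp;let $f_j$ be the local linear fit of $Y-\bar Y-\sum_{l\in\mathcal A\setminus\{j\}}f_l(X_l)$ on $X_j$, centered
>
> **Output:** $\hat m=\bar Y+\sum_{j\in\mathcal A}f_j$

Figure 1: The backfitting loop of AFR

Local linear fits reproduce constants, so the choice of centering does not affect the iterates modulo constants. We therefore let $\mathcal S_jy$ be the fit minus its population mean. For a function $\phi$ we write $\mathcal S_j\phi=\mathcal S_j[\phi(X_j)]$, and $\mathcal S$ acts coordinatewise.

Let $\hat L$ and $\hat U$ be the strictly lower and upper parts of the block operator with entries $f_l\mapsto\mathcal S_j[f_l(X_l)]$. One sweep is
$$(I+\hat L)f^{t+1}=(\mathcal S_jY)_j-\hat Uf^t .\tag{2}$$
The sweep operator $-(I+\hat L)^{-1}\hat U$ has finite rank. Its eigenvalues are the $z$ for which $T(z)=z(I+\hat L)+\hat U$ has a kernel.

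Let $N$ have blocks $N_{jl}f_l=\mathcal S_j[f_l(X_l)-P_{jl}f_l(X_j)]$ for $j\ne l$ and zero diagonal, and let $N_L$ be its lower part. Then $T$ splits into a population part, a bias and a sampling error:
$$T(z)=T_0(z)+(\mathcal S-I)(zL+L^*)+\{N+(z-1)N_L\},\qquad T_0(z)=\Gamma+(z-1)(I+L).\tag{3}$$

## 4 An Unstable Design

Let $\beta=1+\mathrm i\omega$, and let $\varphi$ be $e^{\beta x}$ centered under the uniform law on $[-1,1]$. Let $V$ be the span of $\varphi$ and $\bar\varphi$, with a real orthonormal basis $\Phi=(\phi_1,\phi_2)^T$. As $\omega\to\infty$,
$$\mathbf Ee^{\beta X}\to0,\qquad \mathbf E\varphi^2\to0,\qquad \mathbf E|\varphi|^2\to\tfrac12\sinh2 .$$
So for large $\omega$ the functions $\varphi,\bar\varphi$ are almost orthogonal and $|\Phi|\le3$.

The design $Q_\omega$ is defined as follows. Draw $Z$ uniformly from the circle of radius $1/6$ in $\mathbf R^2$. Given $Z$, draw $X_1,X_2,\dots$ independently from the density $\{1+\Phi(x)^TZ\}/2$.

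This design is exchangeable, has uniform marginals and analytic joint densities, and belongs to $\mathcal F(2,\Lambda)$ for some $\Lambda=\Lambda(\omega)$. It satisfies $P_{jl}=\rho\Pi$ with $\rho=1/72$, so $\Gamma\ge71/72$. Differentiating twice and centering defines a map $J:V\to V$ with
$$J\varphi=\beta^2\varphi,\qquad J\bar\varphi=\bar\beta^2\bar\varphi,\qquad \operatorname{Im}\beta^2=2\omega .$$

The intuition is as follows. With equicorrelated covariates, a sweep rotates its slowest mode by an angle of order $1/k$ and damps it by only $1/k^2$. The local linear smoother multiplies $\varphi$ by about $1+\mu_2h^2\beta^2/2$. This factor is not real, so it turns part of the rotation into growth of order $h^2/k$. Growth beats damping once $kh^2$ exceeds a constant.

## 5 Theoretical Properties

**Theorem 1.** *Fix $K$ and $b,\kappa,\varepsilon>0$. There is an $\omega$ such that the following holds under $Q_\omega$. Let $h\to0$ with $nh^5\ge\kappa$, and let $k=\lceil bh^{-2}\rceil$. For all large $n$, with probability at least $1-\varepsilon$ over the design, the sweep on $X_1,\dots,X_k$ has an eigenvalue of modulus at least $1+h^4$. On this event, for every $m$, the iterates of Figure 1 almost surely satisfy $\|\hat m^t-m\|\to\infty$.*

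**Theorem 2.** *There are $c,C>0$, depending only on $K,q,\Lambda$, such that the following holds for every design in $\mathcal F(q,\Lambda)$. If*
$$k\le c\min\{h^{-2},(nh/\log n)^{1/2}\},$$
*then with probability at least $1-C/n$, backfitting on $X_1,\dots,X_k$ converges geometrically for every $Y$ and every start. On the same event it converges on every subset of these covariates, in every cycling order.*

**Corollary 3.** *Let $h=1.06n^{-1/5}$, $r=\lceil h^{-2}\rceil$ and $m(x)=x_1+\dots+x_r$. For each $\varepsilon>0$ there is an $\omega$ such that, under $Q_\omega$ and for large $n$, the following hold with probability at least $1-\varepsilon$ for AFR with the loop of Figure 1 and any stopping rule.*

*(a) For any $p\ge r$, it does not return $\hat S=S$.*

*(b) For $p=r$, it either fails to terminate or returns $\hat m$ with $\|\hat m-m\|^2>1/4$.*

*In case (b), $r$ steps of AFR with cubic regression splines on $\lceil n^{1/4}\rceil$ equally spaced knots give $\|\hat m-m\|^2=O_P(n^{-7/20})$.*

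When $nh^5\ge\log n$, the two theorems agree up to a constant. At the bandwidth of [5], divergence occurs with order $n^{2/5}$ variables, well before step $(n/\log n)^{1/2}$. It does not depend on $m$. Liu and Chen expect a smallest eigenvalue condition to improve the rate of spline AFR. Such a condition cannot prevent this failure, because $Q_\omega$ already has $\Gamma\ge71/72$.

### 5.1 Estimates for the smoother

Put $\delta=\sqrt{\log n/(nh)}$ and $\varpi(x)=e^{-(1-|x|)/(4h)}$. In this subsection we assume that $\sqrt k(h^2+\delta)$ is below a small constant, as it is in both theorems. Operator and dual norms refer to $\|\cdot\|_h$.

**Lemma 4.** *There is an event $\Omega_j$, determined by $X_j^1,\dots,X_j^n$ and of probability at least $1-n^{-3}$, on which the following hold.*

*(a) $\|W_i\|_h^2\le C/(n^2h)$. Every linear functional $\chi$ has a representer $\chi^\dagger\in H^1$ with $\chi(\mathcal S_jy)=\langle\chi^\dagger(X_j),y\rangle_n$ for all $y$, and $\|\chi^\dagger\|_h\le C\|\chi\|$.*

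*(b) For centered $\phi$,*
$$\|\mathcal S_j\phi-\phi\|_h\le Ch^2\|\phi\|_{C^2},\qquad \|\Pi(\mathcal S_j\phi-\phi-\tfrac12\mu_2h^2\phi'')\|\le Ch^2(h+\delta)\|\phi\|_{C^3}.$$

*(c) For $\phi\in V_j$, the representer of $\langle\phi,\cdot\rangle$ is $\phi^\dagger=\phi+g^b+g^s$. Both corrections are linear in $\phi$, the function $g^b$ is nonrandom, and pointwise*
$$|g^b|+h|(g^b)'|\le C\|\phi\|_\infty\varpi+Ch\|\phi\|_{C^1},\qquad |g^s|+h|(g^s)'|\le C\delta\|\phi\|_\infty .$$

*The constants in (a) and (c) depend only on $K$ and the bounds on $p_j$.*

**Proof.** The assumption on $K$ gives $(1+\zeta^4)(K+|K'|)\le Ce^{-|\zeta|/2}$. Bernstein's inequality on a polynomially fine grid gives an event $\Omega_j$ on which, for all $x$ and $a\le3$,
$$|\hat s_a-\mathbf E\hat s_a|\le C\delta,\qquad (nh)^{-1}\sum_ie^{-|\zeta_i|/2}\le C .$$
The matrix $(\mathbf E\hat s_{a+a'})_{a,a'\le1}$ is uniformly positive definite, and $\mathbf E\hat s_a=\mu_ap_j+O(h+\varpi)$. Let $\gamma_a^0$ be computed from these expectations. Then
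$$|\gamma_a|+h|\gamma_a'|\le C,\qquad |\gamma_a-\gamma_a^0|\le C\delta,\qquad |p_j\gamma_0^0-1|+|\gamma_1^0|\le C(h+\varpi).\tag{4}$$

(a) The bound on $W_i$ follows from (4). Write $\chi(f)=\int(\chi_0f+h\chi_1f')$ with $L^2$ norms of $\chi_0,\chi_1$ at most $C\|\chi\|$. Both $W_i$ and $hW_i'$ are sums of bounded functions of $x$ times $\psi(\zeta_i)/(nh)$, where $\psi$ is one of $K,\zeta K,K',(\zeta K)'$. Thus $\chi^\dagger$ is a sum of convolutions of $L^2$ functions with rescalings of these $\psi$. Each $\psi$ is integrable and has bounded variation, so Young's inequality bounds $\chi^\dagger$ and $h(\chi^\dagger)'$.

(b) We have $\sum_iW_i=1$ and $\sum_iW_iX_j^i=x$. Hence the error of the fit and its derivative are $\sum_iW_ir_i$ and $\sum_iW_i'r_i$, where $r_i$ is the first-order Taylor remainder of $\phi$ at $x$. This gives the first bound. One more Taylor term gives the error
$$\tfrac12h^2\phi''(\gamma_0\hat s_2+\gamma_1\hat s_3)+O(h^3).$$
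The bracket is $\mu_2+O(h+\delta+\varpi)$, and $\int\varpi\le Ch$. This gives the second bound.

(c) With $\zeta=(y-x)/h$,
$$\phi^\dagger(y)=h^{-1}\int_{-1}^1\phi(x)p_j(x)\{\gamma_0(x)+\gamma_1(x)\zeta\}K(\zeta)\,dx .$$
Let $g^s$ be the contribution of $\gamma_a-\gamma_a^0$. In the remaining integral, use (4), the inequality $\varpi(x)\le\varpi(y)e^{|\zeta|/4}$, and $|\phi(x)-\phi(y)|\le h|\zeta|\|\phi\|_{C^1}$. Since $\int K=1$ and $\int K'=0$, and the tails outside the interval contribute $O(\varpi(y))$, the bounds on $g^b$ follow. ∎

Write $\Delta(a,a')=\langle a,a'\rangle_n-\langle a,a'\rangle$. In the population term, data-dependent functions are held fixed.

We use the matrix Bernstein inequality [12, Theorem 1.6] in the following form. Let $(a_i,a_i')$ be independent copies of a pair of vectors of dimension at most $n^{12}$. Suppose $|a||a'|\le R$, and that $\mathbf E|a|^2a'a'^T$ and $\mathbf E|a'|^2aa^T$ have norm at most $v$. Then, with probability at least $1-n^{-3}$,
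$$\Big\|n^{-1}\sum_ia_ia_i'^T-\mathbf Eaa'^T\Big\|\le C\sqrt{v\log n/n}+CR\log n/n .\tag{5}$$

**Lemma 5.** *With probability at least $1-C/n$, all $\Omega_j$ occur and the following hold for all arguments. In (a) and (b) the functions need not be centered.*

*(a) $|\Delta(g_j,f_l)|\le C\delta\|g_j\|_h\|f_l\|_h$. If $g_j\in V_j$ and $f_l\in V_l$, the factor $\delta$ improves to $\delta\sqrt h$.*

*(b) $|\Delta(\Sigma g,\Sigma f)|\le C\sqrt k\,\delta\|g\|_*\|f\|_*$.*

*(c) $\|N\|+\|N_L\|\le Ck\delta$.*

*(d) For $u\in\mathbb V$ and $g=u^\dagger-u$,*
$$\|\Pi^+g\|\le C(h^2+\delta)\|u\|,\qquad \|g\|_*\le C\{\sqrt h+\sqrt k(h^2+\delta)\}\|u\| .$$

*(e) $\|(I-\Pi)Nf\|_h\le C\sqrt k\,\delta\|f\|_*$, and $|\langle u,Nf\rangle|\le C\sqrt k\,\delta\|u\|_*\|f\|_*$ for $u\in\mathbb V$.*

**Proof.** For (a) and (b), replace each function by its piecewise linear interpolant on a mesh of width $n^{-10}$. This changes it uniformly by at most $Cn^{-4}$ times its $h$-norm, which is negligible.

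Since $\sup|f_j|^2\le C\|f_j\|_h^2/h$, evaluation of $f_j$ is represented by a vector of squared length at most $C/h$. Its second moment matrix is at most $I$. For $\Sigma f$ in the $*$-norm, the same holds with $Ck/h$. On $V_j$ the length is bounded. Now (5) and a union bound give (a) and (b).

The function $f_l(X_l)-P_{jl}f_l(X_j)$ is orthogonal to every function of $X_j$. Lemma 4(a) and part (a) therefore give $\|N_{jl}\|\le C\delta$, which proves (c). Summing over $l$ also gives, for functionals $\chi=(\chi_j)$,
$$\chi(Nf)=\Delta(\Sigma\chi^\dagger,\Sigma f)-\sum_j\Delta(\chi_j^\dagger,(\Gamma f)_j).\tag{6}$$

For (d), take a unit $\psi\in V_j+\{\text{constants}\}$. Then
$$\langle u_j^\dagger,\psi\rangle_n=\langle u_j,\mathcal S_j\psi\rangle=\langle u_j,\psi\rangle+O(h^2\|u_j\|).$$
Part (a) gives the first bound. The second follows from (1) and Lemma 4(c).

For (e), let $\chi$ vanish on $\mathbb V$. The same argument gives $\|\Pi^+\chi^\dagger\|\le C(h^2+\delta)\|\chi\|$, so $\|\chi^\dagger\|_*\le C\|\chi\|$. Apply (a) and (b) to (6), using $\|\Gamma f\|_h\le C\sqrt k\|f\|_*$. For $\chi=\langle u,\cdot\rangle$, do the same with $\|u^\dagger\|_*\le C\|u\|_*$, which follows from (d). ∎

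### 5.2 Proof of Theorem 1

Constants in $O(\cdot)$ may depend on $K,b,\kappa,\varepsilon$, but not on $\omega$. Terms written $O_\omega(\cdot)$ or $o(\cdot)$ may depend on $\omega$. The assumptions give
$$k/(nh)=O(h^2),\qquad \delta=O\big(h^2\sqrt{\log(1/h)}\big).$$
For large $n$ we have $\|\phi\|_h\le2\|\phi\|$ on $V$, so all projections below have norm $O(1)$. We look for an eigenvalue of the form
$$z=1+\frac\theta k,\qquad \theta=\theta_0+\frac{\pi\mathrm i\mu_2h^2}{\rho}s,\qquad \theta_0=-\frac{2\pi\mathrm i(1-\rho)}\rho,\qquad |s-\bar\beta^2|\le\omega .$$
All estimates are uniform over this disc.

**Step 1: the population part.** Let $w_\nu=e^{2\pi\mathrm i\nu/k}$ and $e_\nu=k^{-1/2}(1,w_\nu,\dots,w_\nu^{k-1})$ for $0\le\nu<k$. Summing a geometric series gives, for $\nu\ne0$ and $\phi\in V$,
$$L(e_\nu\otimes\phi)=\frac{\rho}{w_\nu-1}(e_\nu-e_0)\otimes\phi .$$
The operator $\Gamma$ equals $1-\rho$ on these modes, $1-\rho+k\rho$ on $e_0\otimes V$, and $1$ on $\mathbb V^\perp$.

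Let $D$ multiply $e_0\otimes V$ by $(1-\rho+k\rho)^{-1/2}$ and fix its orthogonal complement. Then $\|Df\|_*=O(\|f\|_h)$. Let $G$ be the orthogonal projection onto $e_1\otimes V$.

Since $\|L/k\|=O(1)$, the operator $DT_0(z)D$ is within $O(k^{-1/2})=O(h)$ of a diagonal operator. That operator equals $1$ on $\mathbb V^\perp$ and on $e_0\otimes V$. On $e_\nu\otimes V$ it equals
$$d_\nu=1-\rho+\frac{\rho\theta}{k(w_\nu-1)}=(1-\rho)\Big(1-\frac\pi k\cot\frac{\pi\nu}k\Big)+o(1).$$
Because $\cot x\le1/x$ on $(0,\pi)$, we have $|d_\nu|\ge1/3$ for $\nu\ge2$. For $\nu=1$, use $k(w_1-1)=2\pi\mathrm i+O(1/k)$ to get
$$GT_0(z)G=d_1+\frac\theta k=\frac{\rho(\theta-\theta_0)}{2\pi\mathrm i}+O(1/k)=\tfrac12\mu_2h^2s+O(h^2).\tag{7}$$

**Step 2: the bias.** Put $H=zL+L^*=\Gamma-I+\theta L/k$ and $B=(\mathcal S-I)H$. Then
$$\|HD\|=O(\sqrt k),\qquad \|GH\|+\|HG\|=O(1),\qquad GHG=d_1-1=-1+o(1).$$
By Lemma 4(b), on $\mathbb V$ we have $\|\mathcal S-I\|=O_\omega(h^2)$ and $\Pi(\mathcal S-I)=\frac12\mu_2h^2J+o(h^2)$. The coordinatewise map $J$ commutes with $G$. Therefore
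$$\|DBD\|=o(1),\qquad \|GBD\|+\|DBG\|=o(h),\qquad GBG=-\tfrac12\mu_2h^2J+o(h^2).\tag{8}$$

**Step 3: the sampling error.** Put $E=N+\theta N_L/k$. We show that, with probability at least $1-\varepsilon$,
$$\|DED\|=o(1),\qquad \|EG\|+\|GED\|=O(h),\qquad \|GEG\|=O(h^2).\tag{9}$$
The first bound follows from Lemma 5(c) and (e). For unit $\phi,\psi\in V$, Lemmas 4(c) and 5(a) give
$$|\Delta(\phi^\dagger(X_j),\psi(X_l))|=O_\omega(\delta\sqrt h)=o(h^2)\quad\text{for all }j,l .\tag{10}$$
Hence $\|N_L/k\|=O_\omega(\delta)=o(h)$ and $\|GN_LG/k\|=o(h^2)$. It remains to treat $N$.

Let $f,\tilde f$ range over an orthonormal basis of $e_1\otimes V$. Put $g=f^\dagger-f$ and $R_j=\Sigma\tilde f-(\Gamma\tilde f)_j(X_j)$, so that $(N\tilde f)_j=\mathcal S_jR_j$.

Given $Z$, the variable $\Sigma f$ is a sum of independent terms of size $O(k^{-1/2})$. Its conditional mean is zero, because the entries of $e_1$ sum to zero. So $\mathbf E|\Sigma f|^4=O(1)$. Given the sample of $X_j$, the $n$ values of $R_j$ are independent and centered. Their variances are $O(1)$, by the bound on conditional densities. We now apply Markov's inequality to three estimates.

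First, Lemma 4(a) gives
$$\mathbf E\sum_j1_{\Omega_j}\|\mathcal S_jR_j\|_h^2=O(k/(nh))=O(h^2).$$
Thus $\|NG\|=O(h)$.

Second, let $v=Dv_0$ with $\|v_0\|_h\le1$. By (6),
$$\langle f,Nv\rangle=\Delta(\Sigma f,\Sigma v)+\Delta(\Sigma g,\Sigma v)-\sum_j\Delta(f_j^\dagger,(\Gamma v)_j).$$
As a functional of $v$, the first term is an average of $n$ independent centered Hilbert space vectors. Each has second moment $O(k/h)$, so the norm of the average is $O(h)$ by Markov's inequality. The second term is $O_\omega(\sqrt k\,\delta\sqrt h)=o(h)$, by Lemma 5(b) and (d). In the third, write $\Gamma v=(I-\Pi)v+\Gamma\Pi v$, where $\|\Gamma\Pi v\|=O(\sqrt k)$. Lemma 5(a) and (10) bound this term by $O_\omega(\delta+\sqrt k\,\delta\sqrt h)=o(h)$. Thus $\|GND\|=O(h)$.

Third,
$$\langle f,N\tilde f\rangle=\Delta(\Sigma f,\Sigma\tilde f)-(1-\rho)\sum_j\Delta(f_j,\tilde f_j)+\sum_j\langle g_j,R_j\rangle_n .$$
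The first term has standard deviation $O(n^{-1/2})=o(h^2)$. The second is $o(h^2)$ by Lemma 5(a). On $\Omega_j$, Lemma 4(c) and $|\Phi|\le3$ give
$$|g_j|\le k^{-1/2}\{O(\varpi)+o(\sqrt h)\}.$$
Conditioning on the sample of $X_j$ yields $\mathbf E1_{\Omega_j}|\langle g_j,R_j\rangle_n|^2=O(h/(kn))$. The expected absolute value of the last sum, on $\bigcap_j\Omega_j$, is therefore $O(\sqrt{kh/n})=O(h^2)$. This proves (9).

**Step 4: the eigenvalue.** Write $DT(z)D$ in blocks according to $G$ and $I-G$. By Steps 1–3, the $(I-G)$ block has an inverse of norm $O(1)$, and both off-diagonal blocks are $O(h)$. By (7)–(9), the Schur complement is the $2\times2$ matrix
$$\tfrac12\mu_2h^2\{sI-J+O(1)\},$$
which is analytic in $s$. In the almost orthogonal basis $\varphi,\bar\varphi$, the matrix in braces has determinant
$$(s-\beta^2)(s-\bar\beta^2)+O(\omega).$$
On the circle $|s-\bar\beta^2|=\omega$, the product has modulus at least $3\omega^2$.

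Now fix $\omega$ large. Rouché's theorem gives a zero inside the circle, and there $\operatorname{Im}s\le-\omega$. The corresponding $z$ is an eigenvalue of the sweep, and
$$|z|\ge1+\frac{\operatorname{Re}\theta}{k}\ge1+\frac{\pi\mu_2\omega h^2}{\rho k}\ge1+h^4 .$$

**Step 5: the data excite this mode.** A left null vector of the Schur complement gives a functional $\ell$ with $\ell T(z)=0$. It has the form $\ell=\langle f,\cdot\rangle+O(h)$ for some unit $f\in e_1\otimes V$. Put $a_t=\ell((I+\hat L)f^t)$. By (2),
$$a_{t+1}=za_t+\ell((\mathcal S_jY)_j).$$
If we substitute the sample values of $\Sigma f$ for $Y$, then
$$(\mathcal S_jY)_j=\mathcal S\Gamma f+Nf=(1-\rho)f+o(1).$$
So the forcing term is a nonzero linear functional of $Y$.

Given the design, $Y$ has a density and $a_0$ is fixed. Hence $a_0$ is almost surely not the fixed point of the recursion, and $|a_t|\to\infty$. For $t\ge1$ the iterates lie in a fixed finite-dimensional space, so $\|f^t\|\to\infty$. Since $\Gamma\ge1-\rho$, we get $\|\hat m^t-m\|\to\infty$. ∎

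### 5.3 Proof of Theorem 2

Put $\eta=k(h^2+\delta)$, which is at most $2c$. Constants may now depend on $K,q,\Lambda$.

We first need one more sampling bound. For $u\in\mathbb V$ and $g=u^\dagger-u=g^b+g^s$,
$$|\Delta(\Sigma g,\Sigma u)|\le C\delta\|u\|\|u\|_* .\tag{11}$$
Since $\|g^s\|_*\le C\sqrt k\,\delta\|u\|$, Lemma 5(b) handles $g^s$ with the factor $Ck\delta^2\le C\delta$.

For $g^b$ we use (5). Let $a$ list the $qk$ nonrandom corrections $g^b$ of the basis functions, evaluated at $X$. Let $a'$ represent $u\mapsto\Sigma u$ on $(\mathbb V,\|\cdot\|_*)$. Both vectors have squared length at most $Ck$.

Lemmas 4(c) and 5(d) give $\|\Pi^+g^b\|\le C(h^2+\delta)\|u\|$. By (1), $\|\mathbf Eaa^T\|\le C(h+\delta)$. Next, if $\|u\|_*\le1$, the bound on conditional densities gives
$$\mathbf E\big[(\varpi(X_j)+h)^2|\Sigma u|^2\big]\le Ch ,$$
so $\|\mathbf E|a|^2a'a'^T\|\le Ckh$. Thus (5) applies with $v=Ck(h+\delta)$ and $R=Ck$. Its bound is
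$$C\delta\sqrt{kh(h+\delta)}+Ckh\delta^2\le C\delta ,$$
which proves (11).

The rest of the argument is deterministic and applies to every subset and order. Suppose that $T(z)f=0$ with $f\ne0$ and $|z|\ge1$. Write $u=\Pi f$, $v=f-u$ and $w=(zL+L^*)u$. By (3),
$$zu+zv+w=-e,\qquad e=(\mathcal S-I)w+Nf+(z-1)N_Lf .\tag{12}$$
Lemmas 4(b) and 5(c) give $\|e\|_h\le C\eta|z|\|f\|_h$. Projecting (12) onto $\mathbb V^\perp$ gives $\|v\|_h\le C\eta\|u\|$, so we may take $\|u\|=1$. Projecting onto $\mathbb V$ gives
$$\|w\|\le C|z|,\qquad \|\Gamma u+(z-1)(I+L)u\|\le C\eta|z| .$$
Put $\tau=k|z-1|$. Since $\|\Gamma u\|\ge1/2$ and $\eta$ is small, it follows that
$$\tau\ge1/C,\qquad |z|+\|\Gamma f\|_h+\|f\|_*^2+\|u\|_*^2\le C\tau .\tag{13}$$

We claim that $\|v\|_h\le C\sqrt{\tau/k}$. This is immediate if $|z-1|\ge1$. Otherwise (12), (13) and Lemma 5(e) give
$$\|v\|_h\le C\big(h^2+\sqrt k\,\delta\sqrt\tau+\eta|z-1|\big)\le C\sqrt{\tau/k}.$$

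By (6),
$$\langle u,Nf\rangle=\Delta(\Sigma u,\Sigma u)+\Delta(\Sigma g,\Sigma u)+\Delta(\Sigma u^\dagger,\Sigma v)-\sum_j\Delta(u_j^\dagger,(\Gamma f)_j).$$
Each of the last three terms is $O(\delta\tau)$. For the first of them use (11). For the next use Lemma 5(b), the claim, and $\|v\|_*\le C\|v\|_h$. For the last use Lemma 5(a) and (13).

The other two parts of $\langle u,e\rangle$ are $O(h^2\tau)$ and $O(\eta|z-1|)$. Since $(h^2+\delta)\tau=\eta|z-1|$, pairing (12) with $u$ gives
$$(z-1)\langle u,(I+L)u\rangle+\|\Sigma u\|_n^2=O(\eta|z-1|).\tag{14}$$
By Lemma 5(a),
$$2\operatorname{Re}\langle u,(I+L)u\rangle=1+\mathbf E|\Sigma u|^2=1+\|\Sigma u\|_n^2+O(\eta).$$
Multiply (14) by $2(\bar z-1)$ and take real parts. The result is
$$|z-1|^2+(|z|^2-1)\|\Sigma u\|_n^2=O(\eta|z-1|^2).$$
For small $c$ this is impossible, because $|z|\ge1$ and $z\ne1$ by (13). So the sweep operator has spectral radius below one, and (2) converges geometrically. ∎

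### 5.4 Proof of Corollary 3

Apply Theorem 1 with $b=\kappa=1$. AFR can return $S$ only after backfitting on $S$ has converged, which proves (a). If $p=r$, every returned fit therefore omits some $X_j$. Its squared error is at least $(1-\rho)\operatorname{Var}X_j=71/216$, which proves (b).

With regression splines, backfitting converges to the least squares fit [2]. Let $d=\lceil n^{1/4}\rceil$. The spline model contains $m$, so the in-sample error is $O_P(rd/n)=O_P(n^{-7/20})$. Splines satisfy $\|f_j'\|\le Cd\|f_j\|$. Hence (1) and Lemma 5(b), applied with $h=1/d$, show that the sample and population norms are equivalent on this model with probability tending to one. ∎

## 6 Conclusions and Discussions

Spline backfitting converges with any number of covariates. On smooth finite-rank factor designs, local linear backfitting can be relied on only up to order $h^{-2}$ covariates. This order is attained when $nh^5\ge\log n$, and a gap of $\sqrt{\log n}$ remains at $h\asymp n^{-1/5}$. The cause is the asymmetry of the smoother at order $h^2$, which the first-order equivalence with splines does not capture.

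The failure belongs to the cyclic iteration. The estimates in Section 5.2 also give $DT(1)D=D\Gamma D+o(1)$, so under $Q_\omega$ the backfitting equations still have a unique solution. Theorem 1 does not cover a direct solver, a capped number of sweeps, a data-dependent cycling order, or a start computed from $Y$. It leaves Xia's conjecture in fixed dimension untouched. Its constants are large, so it does not contradict the experiments with at most 34 covariates in [5].

Random ordering removes the slow case of cyclic coordinate descent [3]. Whether it also lifts the limit found here is open, as is the limit for dependence of infinite rank.
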